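# Lost in Conjunction: A Trichotomy for Static Filtering over Fixed Filter Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static filtering moves selections into the rules of a Datalog program. Its conjunctive approximation CASF, due to Hanisch and Krötzsch, can miss a selection that the full algorithm finds, even if this selection is a single atom. We ask when the loss can be avoided. Fix finitely many filter predicates, with entailment given by a database or by Horn axioms, and fix the selection to be pushed. Programs may have any arity. Then exactly one of three cases applies. In the first, the answer of the full algorithm is computable in NL, and finitely many abbreviations let CASF reproduce it. In the second, this answer is PSPACE-hard to compute, yet CASF improves on it in polynomial time once finitely many filter predicates are added. In the third, every output-preserving method that does at least as well as the full algorithm is PSPACE-hard. For Horn axioms, it is decidable which case applies. In the last two cases, filters over the given predicates that are closed under propagation and imply the selection may then need size $2^{n^{\Omega(1)}}$.

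## 1 Introduction

A rule engine should not derive facts that cannot contribute to its output. *Static filtering*, which goes back to Kifer and Lozinskii [10], avoids many such facts by propagating selections from the output predicates towards the input. Hanisch and Krötzsch [8] recently extended it to arbitrary filter predicates. Their general procedure, which we call the *full algorithm*, may take exponentially many steps even for a fixed set of filter predicates.

They therefore also propose *conjunctive approximate static filtering* (CASF), which keeps one conjunction of atoms per predicate. For fixed Horn axioms, CASF runs in polynomial time if the axioms are linear or the program has no disjunctions [8, Theorem 19]. One expects such a method to miss disjunctive filters. However, it also misses filters that it could easily store.

**Example 1.** The following program finds destinations that cost at most 5, with a lower booking fee for some of them:

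$$\begin{aligned}
r(y,n)&\leftarrow \mathit{start}(y)\wedge n\doteq 0\\
r(z,m)&\leftarrow r(y,n)\wedge e(y,z)\wedge m\doteq n{+}1\\
\mathit{offer}(y,u,v)&\leftarrow r(y,n)\wedge u\doteq n{+}1\wedge v\doteq n{+}2\\
\mathit{out}(y)&\leftarrow \mathit{offer}(y,u,v)\wedge \mathit{discount}(y)\wedge u\le 5\\
\mathit{out}(y)&\leftarrow \mathit{offer}(y,u,v)\wedge v\le 5
\end{aligned}$$

With the order axioms of [8, Example 20], the full algorithm obtains $u\le5\vee v\le5$ for *offer*, and hence $n\le 5$ for $r$. The rewritten program terminates on cyclic graphs. CASF obtains $\top$ for both predicates, and the program still derives infinitely many facts.

Is this loss necessary? A few additional filter predicates might repair it, or a different algorithm might find the atom $n\le5$ without ever writing down the disjunction. The answer depends on two properties of the selection $A$ that is to be pushed, which we call *separability* and *locality*.

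**Table 1.** Results for a fixed exact or Horn filter logic and a fixed selection $A$. Lower bounds in the first five rows use IDB predicates of unbounded arity.

| | separable | local, not separable | not local |
|---|---|---|---|
| Deciding if the full algorithm pushes $A$ | in NL | PSPACE-hard | PSPACE-hard |
| Pushing $A$ safely and at least as often | in NL | in NL | PSPACE-hard |
| CASF does so with finitely many abbreviations | yes | no | no |
| CASF does so with finitely many arbitrary predicates | yes | yes | no |
| Size of closed filters that push $A$ (Horn logics) | polynomial | $2^{n^{\Omega(1)}}$ | $2^{n^{\Omega(1)}}$ |
| Deciding if a filter formula entails $A$ | in NL | in NL | coNP-hard |

In the middle column, the full algorithm is hard to imitate but easy to outperform. Moreover, every "yes" in the table needs only axioms with one body atom, if heads may contain additional variables. This gives a converse to the linear case of [8, Theorem 19]. Unless P = PSPACE, whenever any safe polynomial-time method keeps up with the full algorithm on $A$, so does CASF with such axioms over a larger finite vocabulary.

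We first introduce the two properties and state the trichotomy (Section 3). We then give the algorithms (Section 4) and the lower bounds (Section 5). Finally, we determine when unmodified CASF is tractable and, for Horn axioms, when it is lossless (Section 6), and we discuss related work (Section 7). All proofs are in the appendix.

## 2 Preliminaries

**Rules and programs.** A *formula* is a positive Boolean combination of filter atoms, $\top$ and $\bot$. It is *over* $V$ if all its variables are in $V$. Its *disjuncts* are the conjunctions of atoms obtained by multiplying it out. Rules have the form $h(\mathbf x)\leftarrow B\wedge G$, where $B$ is a conjunction of non-filter atoms and $G$ is a formula. Some IDB predicates are *outputs*.

As in [8], constants are absorbed into filter predicates, and non-filter atoms do not repeat variables. Filter atoms may repeat variables, as they do in rewritten programs. Every rule that we construct tacitly contains a fresh EDB atom with all its variables.

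**Filter logics.** A *logic* is a finite set of filter predicates together with a non-empty class of possibly infinite databases for them. A *point* is such a database with an assignment of constants to the variables. We write $G\models H$ if every point that satisfies $G$ satisfies $H$. Entailment is preserved when variables are substituted for variables.

We call the following two kinds of logic from [8] *standard*.

- An *exact logic* consists of a single database.
- A *Horn logic* consists of all databases that satisfy a finite set $\mathcal T$ of safe, constant-free Datalog rules. Here, a conjunction $C$ entails $H$ iff $H$ holds in the least model of $C\cup\mathcal T$, with variables read as distinct constants.

An *extension* of a logic adds finitely many predicates and expands each database by relations for them. A new predicate is an *abbreviation* if it is defined by an old formula over its arguments.

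The *projection* $G{\downarrow}V$ is the strongest formula over the finite set $V$ that $G$ entails. Thus, for $H$ over $V$, we have $G\models H$ iff $G{\downarrow}V\models H$. It follows that projection distributes over $\vee$.

**Static filtering.** A *filter assignment* $\Phi$ gives each IDB predicate $p$ a formula $\Phi_p$ over its argument positions. It is *closed* if $\Phi_o\equiv\top$ for all outputs $o$, and

$$\Phi_h(\mathbf x)\wedge G\models\Phi_b(\mathbf y)$$

for every rule with head $h(\mathbf x)$, filter formula $G$ and IDB body atom $b(\mathbf y)$.

Both procedures of [8] start with $\bot$ for non-outputs, and repair violations of this condition by the least possible weakening. The full algorithm [8, Algorithm 1] therefore computes the strongest closed assignment, $\mathsf{flt}$. CASF computes the strongest closed assignment whose formulas are $\bot$ or conjunctions of atoms.

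**Paths.** A *path* to $p_m(\mathbf x_m)$ consists of IDB atoms $p_0(\mathbf x_0),\dots,p_m(\mathbf x_m)$, where $p_0$ is an output, and of $m\ge0$ renamed rules. The $i$th rule has head $p_{i-1}(\mathbf x_{i-1})$ and body atom $p_i(\mathbf x_i)$, and comes with a disjunct $C_i$ of its filter formula. A variable that occurs in rules $i<j$ must belong to each of $\mathbf x_i,\dots,\mathbf x_{j-1}$.

The *condition* of the path is $C_1\wedge\dots\wedge C_m$. Its *value* is $\psi_m$, where $\psi_0=\top$ and $\psi_i=(\psi_{i-1}\wedge C_i){\downarrow}\mathbf x_i$.

**Lemma 2.** *In every logic:*

1. *$\mathsf{flt}_p(\mathbf x)$ is equivalent to the disjunction of the values of all paths to $p(\mathbf x)$;*
2. *the condition of a path entails its value;*
3. *if $C_i\models H$ and $H$ is over $\mathbf x_i\cap\dots\cap\mathbf x_m$, then the value entails $H$.*

## 3 Pushing a Goal: A Trichotomy

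A *goal* is a fixed formula $A$, and $X$ always denotes its set of variables. An *instance* is a program with an IDB atom $p(\mathbf x)$ such that $X\subseteq\mathbf x$. An assignment $\Phi$ *pushes* $A$ if $\Phi_p(\mathbf x)\models A$. We compare three properties of an instance:

1. $\mathsf{flt}$ pushes $A$.
2. $A$ *holds on all paths*: the condition of every path to $p(\mathbf x)$ entails $A$.
3. $A$ is *safe*: adding $A$ to the rules for $p$ changes no output, on any database whose filter relations belong to the logic.

The first implies the second by Lemma 2. The second implies the third: in a proof tree of an output fact, the matches on the branch to a $p$-fact satisfy the condition of a path, so this fact satisfies $A$.

For a filter atom $B$, let $B^\circ$ be a copy of $B$ with its variables outside $X$ renamed to fresh ones, different for each copy. Let $\hat B=B{\downarrow}(X\cap\mathsf{var}(B))$.

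**Definition 3.** The goal $A$ is *local* if, for all atoms $B_1,\dots,B_m$,

$$B_1\wedge\dots\wedge B_m\models A\quad\text{implies}\quad B_1^\circ\wedge\dots\wedge B_m^\circ\models A.$$

It is *separable* if the same premise always implies $\hat B_1\wedge\dots\wedge\hat B_m\models A$.

Locality says that joins on other variables never help to establish $A$. Separability also requires that the contribution of each atom can be written as a formula over the variables that it shares with $A$. Since $B^\circ\models\hat B$, separable goals are local.

**Example 4.** The following Horn theories are sound over the natural numbers.

- Let $\mathcal T_1$ consist of $x\le9\leftarrow x\le10\wedge\mathit{odd}(x)$ and $x\le9\leftarrow x\le10\wedge\mathit{square}(x)$. The goal $x\le9$ is separable, since its derivations only use atoms over $x$.
- Let $\mathcal T_2$ consist of $x\ge2\leftarrow x>y\wedge\mathit{even}(x)$. The goal $x\ge2$ is local. It is not separable, since the projection of $x>y$ to $x$ is $\top$.
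- The order axioms of Example 1 include $x\le5\leftarrow y\le5\wedge y\doteq x{+}1$. The goal $x\le5$ is not local, since the join on $y$ is needed. The goal $x\doteq0$ is separable, since no axiom derives it.

In an exact logic with the filters $y\doteq0$ and $y\doteq1$, only valid goals are local. Indeed, $y\doteq0\wedge y\doteq1$ entails every goal, while $y'\doteq0\wedge y''\doteq1$ says nothing about $X$.

A *linear axiom* is an implication $D\leftarrow D'$ between two filter atoms. Unlike [8], we allow $D$ to have variables that are not in $D'$.

**Theorem 5.** *Let $A$ be a goal of a standard logic.*

1. *If $A$ is separable, then deciding whether $\mathsf{flt}$ pushes $A$ is in NL. With finitely many abbreviations and fixed linear axioms, CASF runs in polynomial time and pushes $A$ on the same instances.*
2. *If $A$ is local but not separable, then this problem is PSPACE-hard, and no finite set of abbreviations lets CASF push $A$ whenever $\mathsf{flt}$ does. In a suitable extension, however, CASF with fixed linear axioms runs in polynomial time and pushes $A$ on a strictly larger set of instances, all of them safe.*
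3. *If $A$ is not local, then every set of safe instances that includes those where $\mathsf{flt}$ pushes $A$ is PSPACE-hard. No extension lets CASF push $A$ whenever $\mathsf{flt}$ does.*

Here $\mathsf{flt}$ always refers to the original logic. The theorem collects the results of the next two sections.

## 4 Recovering Lost Filters

A *type* is the set $t$ of atoms over $X$ that hold at some point. For $Y\subseteq X$, let $K_{t,Y}$ be the disjunction of all atoms over $Y$ that are not in $t$. To establish $A$, one must rule out each type at which $A$ is false. For separable goals, a single atom on the path does this for each type, and the clauses $K_{t,Y}$ can record it.

**Theorem 6.** *Let $A$ be a separable goal of any logic. Then $\mathsf{flt}$ pushes $A$ iff $A$ holds on all paths, and this is decidable in NL.*

*Add an abbreviation for each $K_{t,Y}$, and take all valid linear axioms. With these axioms alone, CASF computes a closed assignment in polynomial time, and this assignment pushes $A$ iff $\mathsf{flt}$ does.*

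**Example 7.** For $\mathcal T_1$, the relevant clauses are

$$K_1=x\le9\vee\mathit{odd}(x)\vee\mathit{square}(x)\qquad\text{and}\qquad K_2=x\le9\vee x\le10.$$

Suppose that one rule has the filter $\mathit{odd}(x)\vee\mathit{square}(x)$, and the next rule on the path has $x\le10$. Plain CASF forgets the first filter. With the abbreviations, it obtains $K_1$ and then $K_1\wedge K_2$, which entails $x\le9$.

For local goals, the only obstacle is a lack of vocabulary. For an atom $B$, let $\exists B$ be a new atom over $X\cap\mathsf{var}(B)$, defined by existentially quantifying the other variables of $B$. Finitely many predicates suffice for all atoms $\exists B$.

**Theorem 8.** *A local goal of any logic is separable in the extension by the predicates $\exists B$. Hence it is decidable in NL whether it holds on all paths, and the procedure of Theorem 6, applied in this extension, pushes it on exactly these instances.*

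**Example 9.** For $\mathcal T_2$, consider the rules $\mathit{out}\leftarrow q(x)\wedge x>y$ and $q(x)\leftarrow p(x)\wedge\mathit{even}(x)$. The full algorithm obtains only $\mathit{even}(x)$ for $p$. The extension retains $\exists y.\,x>y$ at $q$, and so pushes $x\ge2$ to $p$.

The additional predicates never have to be evaluated on data, since it is safe to add $A$ alone to the program.

## 5 Lower Bounds for Time and Size

All our lower bounds come from one kind of configuration. Given a list $\mathbf y$ of variables, a *block* is a fresh copy $\mathbf z$ of it, and $G[\mathbf z]$ is $G$ with $\mathbf y$ replaced by $\mathbf z$.

**Definition 10.** A *trigger* for $A$ consists of a set $U\subseteq X$, a list $\mathbf y$ of variables outside $X$, and conjunctions of atoms $M$ and $R$. Here $M$ is over $U\cup\mathbf y$, and for a block $\mathbf z$ we require:

- (T1) $M\wedge R\models A$;
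- (T2) no formula $H$ over $U\cup\mathbf z$ satisfies both $M\models H$ and $H\wedge R[\mathbf z]\models A$.

The trigger is *strong* if $M\wedge R[\mathbf z]\not\models A$. In this case, (T2) holds in every extension.

**Lemma 11.** *In any logic, a non-local goal has a strong trigger. In a standard logic, a non-separable goal has a trigger. For a local, non-separable goal, there is an instance where it holds on all paths but is not pushed by $\mathsf{flt}$.*

We say that $M[\mathbf z]$ *marks* the block $\mathbf z$. Example 1 has two blocks, one of which is marked. Using more blocks defeats any finite vocabulary, without any complexity assumption.

**Proposition 12.** *Suppose that $A$ has a trigger. For every extension by abbreviations, there is an instance where $\mathsf{flt}$ pushes $A$ but no closed conjunctive assignment of the extension does. For a strong trigger, this holds for every extension.*

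**Simulating machines.** A trigger need not provide contradictory filters, so a program may be unable to test a bit directly. We therefore store a bit in the order of two blocks, and read it by marking the block that should be discarded at the end. A wrong guess leaves a mark on a surviving block. One final use of $R$ detects all wrong guesses at once.

A *machine* is a finite directed multigraph with states $q_0$ and $q_f$, a number $n\ge1$ of bits, and a finite set $E$ of *flags*. Each edge has a *guard* $g$, which is a partial map from $\{1,\dots,n\}$ to $\{0,1\}$. It also has a set $I$ of bits that it flips, a set $E^+$ of flags that it sets, and a set $E^-$ of flags that it then clears. Initially, all bits are $0$ and all flags are clear. A walk from $q_0$ to $q_f$ is *accepting* if each guard agrees with the bits before its edge is taken, and all bits are $0$ at the end.

The program for a machine uses the lists of blocks $Y=(\mathbf y_{l,b})_{l\le n,\,b\in\{0,1\}}$ and $W=(\mathbf w_e)_{e\in E}$. The list $Z$ consists of the blocks $\mathbf y_{l,0}$ and $W$.

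$$\begin{aligned}
\mathit{out}&\leftarrow s_{q_0}(U,Y,W)\wedge\textstyle\bigwedge_{l}M[\mathbf y_{l,1}]\\
s_q(U,Y,W)&\leftarrow s_{q'}(U,Y',W')\wedge\textstyle\bigwedge_{l\in\operatorname{dom}g}M[\mathbf y_{l,1-g(l)}]\wedge\bigwedge_{e\in E^+}M[\mathbf w_e]\\
s_{q_f}(U,Y,W)&\leftarrow r(U,Z)\\
r(U,Z)&\leftarrow p(X)\wedge\textstyle\bigwedge_{\mathbf z\in Z}R[\mathbf z]\\
p(X)&\leftarrow \mathit{in}(X)
\end{aligned}$$

The second rule is included for each edge from $q$ to $q'$. In it, $Y'$ is $Y$ with $\mathbf y_{l,0}$ and $\mathbf y_{l,1}$ swapped for all $l\in I$, and $W'$ is $W$ with $\mathbf w_e$ replaced by a fresh block for all $e\in E^-$. Paths to $p(X)$ correspond to walks from $q_0$ to $q_f$, whether or not these respect the guards.

**Lemma 13.** *The value of a path to $p(X)$ fails to entail $A$ iff its walk is accepting and ends with all flags clear. For a strong trigger, the condition of such a path also fails to entail $A$.*

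**Theorem 14.** *Let $A$ be a non-separable goal of a standard logic.*

1. *Deciding whether $\mathsf{flt}$ pushes $A$ is PSPACE-hard. It is PSPACE-complete if entailment is in PSPACE, in particular for Horn logics.*
2. *If $A$ is not local, then every set of safe instances that includes those where $\mathsf{flt}$ pushes $A$ is PSPACE-hard.*

*Hardness holds for programs without $\vee$ and with at most one IDB atom per body. For non-recursive programs of this form, both problems are coNP-hard.*

**The size of closed filters.** One might hope to replace conjunctions by some richer class of small formulas. For Horn logics, no such class suffices, however much time is spent on finding the formulas.

**Theorem 15.** *Let $A$ be a non-separable goal of a standard logic. There is an infinite family of instances where $\mathsf{flt}$ pushes $A$, such that closed assignments that push $A$ on these instances*

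1. *have size $2^{n^{\Omega(1)}}$, where $n$ is the size of the instance, if the logic is Horn;*
2. *do not have polynomial size unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, if the logic is exact.*

*If $A$ is not local, the conditional bound also holds in every extension of either kind of logic. All bounds remain true when formulas may share subformulas.*

## 6 Consequences for Conjunctive Filtering

We now return to CASF over the given predicates. Locality turns out to characterise its running time as well.

**Theorem 16.** *Fix any logic. Deciding whether a given formula entails $A$ is in NL if $A$ is local, and coNP-hard otherwise. CASF runs in polynomial time on all programs if $\bot$ and all atoms are local. Otherwise, computing its result is coNP-hard.*

Thus CASF is polynomial for the non-linear theories $\mathcal T_1$ and $\mathcal T_2$, even on programs with disjunctions. It is coNP-hard for the fixed order axioms of Example 1.

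Call CASF *lossless* if, on every program, it pushes each atom, and $\bot$, whenever $\mathsf{flt}$ does. An atom is *prime* if every conjunction of atoms that entails it has a conjunct that entails it.

**Proposition 17.** *For a Horn logic, CASF is lossless iff every atom is equivalent to a possibly empty conjunction of prime atoms.*

In particular, the safe linear theories of [8] are lossless. Finally, an implementer can determine the case of Theorem 5 from the axioms.

**Proposition 18.** *Given a Horn theory and a goal, it is decidable whether the goal is local, and whether it is separable.*

## 7 Related work

**Comparison with earlier results on static filtering.** Hanisch and Krötzsch bound the number of iterations of the full algorithm and give two sufficient conditions for tractability of CASF [8]. They do not analyse its precision. Their coNP-hardness proof uses a theory that grows with the input, whereas Theorem 16 classifies all fixed logics. The permutation example of Kifer and Lozinskii [8, Example 8] has a filter with an exponential disjunctive normal form. For distinct constants, however, this filter is equivalent to the quadratic formula $\bigwedge_j\bigvee_i x_i\doteq\mathtt a_j$. Theorem 15 applies to arbitrary nesting, and to all closed approximations that retain the goal.

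Optimal propagation has also been studied for order and arithmetic constraints [14, 17], and recently for pipelines with user-defined functions [18]. We are not aware of a classification by filter logic in this line of work.

**Comparison with dichotomies for positive logic.** Bodirsky, Hermann and Richoux show that existential positive model checking over a fixed relational structure is in LOGSPACE if the structure is *locally refutable*, and NP-hard otherwise [3]. Local refutability is locality of the goal $\bot$ in an exact logic. The first part of Theorem 16 adapts their argument to other goals and logics. Grohe and Schwandtner use two disjoint, non-empty definable relations to make Datalog non-emptiness hard [7, Lemma 4.1], and strong triggers play a similar role. Neither work involves projections that lose information, so neither has a counterpart of our middle case.

**Comparison with program analysis.** The gap between CASF and the full algorithm is an instance of the gap between fixed-point and all-paths solutions in data flow analysis [9, 11]. That distributivity closes this gap is classical and underlies Proposition 17. Our NL procedure follows the reduction of distributive analyses to graph reachability [16]. The complexity of particular analyses is known, including constant propagation [15] and monomial and clausal predicate abstraction [13]. Refining an abstract domain to make it complete is studied in [5]. Theorem 5 determines when one finite refinement serves programs of all arities.

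**Origins of the lower-bound techniques.** Simulating a space-bounded machine by moving argument positions recalls the hardness proof for inclusion dependencies [4]. Theorem 15 follows the idea of monotone interpolation [12] and relies on the circuit bound of Alon and Boppana [1]. Such bounds have been applied to query rewritings before [2, 6].

## 8 Conclusions

For a fixed standard logic and a fixed goal, the loss caused by conjunctive filtering can either be repaired with finitely many predicates and linear axioms, or it is PSPACE-hard to repair by any safe method. The repairable class is narrow: it excludes every goal that depends on a join over other variables, such as the bound in Example 1. This supports the decision of Hanisch and Krötzsch to approximate. Since the classification is per goal, a system can still be as precise as the full algorithm for some selections while approximating others.

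Our PSPACE and size bounds use large IDB arities, and our upper bounds assume a fixed finite vocabulary. They do not cover programs of bounded arity whose vocabulary grows with the input. The exact complexity of the tests in Proposition 18 is also open.

## A Proofs for Section 2

**Proof of Lemma 2.** If $\Phi$ is closed, then $\psi_i\models\Phi_{p_i}(\mathbf x_i)$ on every path, by induction and the definition of projection. Conversely, the disjunctions of path values are finite up to equivalence, and they form a closed assignment. Indeed, the empty path has value $\top$, and a path to the head of a rule can be extended by this rule with any of its disjuncts. This shows (1).

Claim (2) follows from $\psi_{i-1}\wedge C_i\models\psi_i$. For (3), each of the projections to $\mathbf x_i,\dots,\mathbf x_m$ preserves the consequence $H$. ∎

## B Proofs for Section 4

**Proof of Theorem 6.** Say that an atom $B$ *excludes* a type $t$ if $\hat B$ is false at $t$. As $\hat B$ is positive, each point that satisfies it must then satisfy an atom over $X\cap\mathsf{var}(B)$ outside $t$. Hence

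$$B\text{ excludes }t\quad\text{implies}\quad B\models K_{t,\,X\cap\mathsf{var}(B)}.\tag{1}$$

*Paths.* Consider a path to $p(\mathbf x)$ with condition $C$ and value $\psi$. A variable of $X$ that occurs in $C_i$ belongs to all of $\mathbf x_i,\dots,\mathbf x_m$. So Lemma 2 gives

$$C\models\psi\models\textstyle\bigwedge_{B\in C}\hat B.$$

By separability, if one of these three formulas entails $A$, then all do. Thus $\mathsf{flt}$ pushes $A$ iff $A$ holds on all paths. The third formula entails $A$ iff each type that falsifies $A$ is excluded by an atom of $C$.

Now let $q(\mathbf v)$ be any IDB atom. On paths to it, we choose the variables not in $\mathbf v$ outside $X$. Call $q(\mathbf v)$ *$t$-blocked* if the condition of every path to it has an atom that excludes $t$. This depends only on $q$ and on the positions of the variables of $X$ in $\mathbf v$. We have shown that $\mathsf{flt}$ pushes $A$ iff $p(\mathbf x)$ is $t$-blocked for all $t$ that falsify $A$.

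*Membership in NL.* To verify that $p(\mathbf x)$ is not $t$-blocked, guess a path backwards until an output is reached. Store only the current predicate and the positions of the remaining variables of $X$. A rule may be used if its filter formula has a disjunct in which no atom excludes $t$. To test this, evaluate the formula with the excluding atoms set to false and all others to true.

Whether an atom excludes $t$ is invariant under renaming variables outside $X$, so it is given by a fixed finite table. The procedure needs logarithmic space, and NL is closed under complement.

*Running time of CASF.* There are finitely many valid linear axioms up to renaming. Write $\vdash$ for entailment under these axioms. For a conjunction $C$, the atoms entailed by single conjuncts of $C$ form a model of the axioms, by transitivity and substitution. Hence $C\vdash D$ iff some conjunct of $C$ entails the atom $D$, and never $C\vdash\bot$.

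Therefore $G\vdash D$ iff $G$ evaluates to false when exactly the atoms that entail $D$ are false. Likewise, $G\vdash\bot$ iff $G$ is false when all atoms are true. Each step of CASF thus takes polynomial time. There are polynomially many steps, since every weakening removes one of polynomially many conjuncts.

*Precision.* The result of CASF is closed for $\models$, because the axioms are valid. After unfolding the abbreviations, it is therefore entailed by $\mathsf{flt}$, and pushes $A$ only if $\mathsf{flt}$ does.

For the converse, define a conjunctive assignment $\Phi$. For each $t$ and each $t$-blocked atom $q(\mathbf v)$, let $\Phi_q(\mathbf v)$ contain the abbreviation for $K_{t,X\cap\mathbf v}$. We claim that $\Phi$ is closed for $\vdash$. Outputs are never blocked, because of the empty path.

Consider a rule with filter formula $G$ and a body atom with predicate $b$, and let $b(\mathbf v)$ be $t$-blocked. Rename the rule so that this body atom is $b(\mathbf v)$ and all other variables are outside $X$. Let $h(\mathbf u)$ be the head.

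- If $h(\mathbf u)$ is $t$-blocked, then $\Phi_h(\mathbf u)$ contains $K_{t,X\cap\mathbf u}$. This clause entails $K_{t,X\cap\mathbf v}$, since $X\cap\mathbf u\subseteq X\cap\mathbf v$.
- Otherwise, some path to $h(\mathbf u)$ has no excluding atom. It extends to $b(\mathbf v)$ with any disjunct of $G$, so each disjunct contains an excluding atom. By (1), this atom entails $K_{t,X\cap\mathbf v}$.

Both cases use only linear axioms, which proves the claim. The result of CASF therefore entails $\Phi$. If $\mathsf{flt}$ pushes $A$, then $\Phi_p(\mathbf x)$ contains $K_{t,X}$ for every $t$ that falsifies $A$. As $K_{t,X}$ is false at $t$, we get $\Phi_p(\mathbf x)\models A$. ∎

**Proof of Theorem 8.** Let $D_1\wedge\dots\wedge D_m\models A$ in the extension. If $D_i$ is an old atom, let $B_i=D_i$. Otherwise, let $B_i$ be the old atom that defines $D_i$, with fresh variables in place of the quantified ones.

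Since $B_i\models D_i$, we have $\bigwedge_iB_i\models A$, and locality gives $\bigwedge_iB_i^\circ\models A$. These copies share no variables outside $X$, so $\bigwedge_i\exists B_i\models A$. Finally, $\exists B_i$ is a consequence of $D_i$ over $X\cap\mathsf{var}(D_i)$, and hence follows from $\hat D_i$. So $A$ is separable in the extension. Theorem 6 now applies, and entailments between path conditions and $A$ are the same as in the original logic. ∎

## C Proofs for Section 5

**Proof of Lemma 11.** *Non-local goals.* Let $S$ be a finite set of atoms that violates locality. List its subsets as $S_1,S_2,\dots$ in order of non-decreasing size. Let $Q_i$ be the conjunction of $S_i$, with its variables outside $X$ renamed to fresh ones, consistently within $S_i$.

Take the least $i$ with $Q_1\wedge\dots\wedge Q_i\models A$, which exists because $S$ is in the list. Then $|S_i|\ge2$, since $\bigwedge_{B\in S}B^\circ\not\models A$. Put $Q=Q_1\wedge\dots\wedge Q_{i-1}$, so $Q\not\models A$.

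Choose distinct $B,B'\in S_i$. Let $U=X$, let $\mathbf y$ list the variables of $S_i$ outside $X$, and put

$$M=\textstyle\bigwedge(S_i\setminus\{B\}),\qquad R=Q\wedge\bigwedge(S_i\setminus\{B'\}).$$

Then (T1) holds by the choice of $i$. Both $S_i\setminus\{B\}$ and $S_i\setminus\{B'\}$ have copies in $Q$. So a substitution for $\mathbf y$ and $\mathbf z$ maps all atoms of $M\wedge R[\mathbf z]$ into $Q$ while fixing $X$. Hence $M\wedge R[\mathbf z]\not\models A$, and the trigger is strong.

*Local, non-separable goals.* Let $B_1,\dots,B_m$ violate separability. By locality, we may assume that they share no variables outside $X$, since renaming these does not change $\hat B_i$.

Replace the $B_i$ by $\hat B_i$ one at a time. At some index $j$, entailment of $A$ is lost. If $G$ is the conjunction of the other $m-1$ formulas at that moment, then $B_j\wedge G\models A$ and $\hat B_j\wedge G\not\models A$. Choose a disjunct $R$ of $G$ with

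$$\hat B_j\wedge R\not\models A.\tag{2}$$

Put $M=B_j$ and $U=X\cap\mathsf{var}(B_j)$, and let $\mathbf y$ list the other variables of $B_j$. Then (T1) holds and $R[\mathbf z]=R$. The rules $\mathit{out}\leftarrow q(U)\wedge M$, $\;q(U)\leftarrow p(X)\wedge R$ and $p(X)\leftarrow\mathit{in}(X)$ prove the last claim of the lemma, by (T1) and (2).

Now let the logic be standard, and suppose that $H$ violates (T2). In each of the following cases, we find $H'$ over $U$ with $M\models H'$ and $H'\wedge R\models A$. Then $\hat B_j\models H'$, which contradicts (2).

- If $U\ne\emptyset$, substitute one variable of $U$ for all of $\mathbf z$ in $H$. This leaves $M$, $R$ and $A$ unchanged.
- If $U=\emptyset$ and the logic is exact, then $M$ and $H$ share no variables. So $M$ is unsatisfiable or $H$ is valid. Take $H'=\bot$ or $H'=\top$, respectively.
- If $U=\emptyset$ and the logic is Horn, replace each atom of $H$ that has a variable by $\bot$. By safety of the axioms, these atoms are false in the least model of $M$. So $M\models H'\models H$. ∎

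**Proof of Proposition 12.** Let $n\ge1$ exceed the arity of all filter predicates of the extension, and let $Z=\mathbf z_1,\dots,\mathbf z_n$ be blocks. Take the rules

$$\mathit{out}\leftarrow q(U,Z)\wedge M[\mathbf z_l]\quad(1\le l\le n),\qquad q(U,Z)\leftarrow p(X)\wedge\textstyle\bigwedge_lR[\mathbf z_l],$$

and $p(X)\leftarrow\mathit{in}(X)$. By Lemma 2 and (T1), $\mathsf{flt}$ pushes $A$.

Suppose that a closed conjunctive $\Phi$ pushes $A$. Each conjunct $D$ of $\Phi_q(U,Z)$ avoids some block $\mathbf z_l$. Since $M[\mathbf z_l]\models D$, substitution gives $M\models D$. For $H=\Phi_q(U,\mathbf z,\dots,\mathbf z)$, we therefore have $M\models H$. Closedness also gives $H\wedge R[\mathbf z]\models A$. This contradicts (T2) if the new predicates are abbreviations or the trigger is strong. ∎

**Proof of Lemma 13.** Call the blocks in the $r$-atom of the path its *survivors*, and let $\chi$ be the value of the path up to this atom. The value of the whole path entails $A$ iff

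$$\chi\wedge\textstyle\bigwedge_{\mathbf z'\in Z}R[\mathbf z']\models A.\tag{3}$$

If a survivor $\mathbf z'$ is marked anywhere on the path, then $\chi\models M[\mathbf z']$ by Lemma 2(3), and (T1) yields (3).

If no survivor is marked, substitute $\mathbf y$ for all marked blocks and $\mathbf z$ for all survivors. By Lemma 2(2), $\chi$ becomes a formula $H$ over $U\cup\mathbf z$ with $M\models H$. So (3) fails by (T2). The same substitution turns the condition of the path into $M\wedge R[\mathbf z]$, so for a strong trigger the condition does not entail $A$ either.

It remains to determine when no survivor is marked. The current block for a flag has been marked exactly if the flag is set. For the bits, define $\beta^i\in\{0,1\}^n$ as follows: the block that ends in position $(l,0)$ is in position $(l,\beta^i_l)$ after $i$ edges. The last of these vectors is $0^n$, and consecutive vectors differ by the flips of the edge between them.

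By the first two rules, these surviving blocks are unmarked iff $\beta^0=0^n$ and the $i$th guard agrees with $\beta^{i-1}$ for every $i$. In that case, the $\beta^i$ are the bit vectors of the machine, and the walk is accepting. Conversely, the bit vectors of an accepting walk obey the same flips and end in $0^n$, so they equal the $\beta^i$. ∎

**Proof of Theorem 14.** *Hardness.* Use machines without flags. The existence of an accepting walk is PSPACE-hard: the bits store the configuration of a polynomially space-bounded Turing machine, each transition at each head position becomes an edge, and after acceptance the bits are read and reset one by one. For acyclic machines it is NP-hard: guess a truth assignment, test one literal of each clause, and reset the bits. Acyclic machines give non-recursive programs.

By Lemmas 2, 11 and 13, $\mathsf{flt}$ pushes $A$ iff there is no accepting walk. This gives hardness in (1).

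For (2), use a strong trigger. If there is an accepting walk, then some point satisfies the condition of its path and falsifies $A$. Take the database of this point. Add the facts needed for the tacit EDB atoms along the path and in the rule for $p$, and let the values of $X$ form the only *in*-fact. The program derives *out*. After adding $A$ to the rule for $p$, it derives no $p$-fact, and hence not *out*. So $A$ is unsafe, and the same reduction works for every set of instances as in (2).

*Membership.* For a set $s$ of atoms over $V$, let $\bar s$ be the disjunction of the other atoms over $V$. Then

$$G{\downarrow}V\equiv\textstyle\bigvee\{\bigwedge s\mid G\not\models\bar s\}.$$

Indeed, a point of $G$ satisfies the disjunct given by its true atoms over $V$. Conversely, if $G\not\models\bar s$, then $G{\downarrow}V$ holds at a point whose true atoms over $V$ are all in $s$. So $\bigwedge s\models G{\downarrow}V$ by positivity.

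Projection distributes over $\vee$. Hence $\mathsf{flt}$ fails to push $A$ iff some path admits sets $s_0=\emptyset,s_1,\dots,s_m$, with $s_i$ over $\mathbf x_i$, such that $\bigwedge s_{i-1}\wedge C_i\not\models\bar s_i$ for all $i$, and $\bigwedge s_m\not\models A$. These sets have polynomial size and can be guessed one step at a time, so Savitch's theorem applies. For Horn logics, entailment is in coNP: guess a disjunct and compute its least model. ∎

**Proof of Theorem 15.** Let $E$ be the set of edges of the complete graph on $N$ vertices. For $S\subseteq E$, let $f(S)=1$ iff $S$ contains a clique on $\lfloor\sqrt N\rfloor$ vertices. This problem is NP-complete by padding, and monotone circuits for it have size $2^{\Omega(N^{1/4})}$ [1].

As $f$ is computable in polynomial space, there is a machine of size polynomial in $N$, with flags $E$, that works in two halves:

1. It guesses $S$, verifies $f(S)=1$, sets the flags in $S$, resets all bits, and enters a state $q_1$.
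2. It guesses $S'$, verifies $f(S')=0$, clears the flags in $S'$, resets all bits, and enters $q_f$.

Since $f$ is monotone, $S\not\subseteq S'$. Every accepting walk thus ends with a set flag, and $\mathsf{flt}$ pushes $A$ by Lemma 13.

Let $\Phi$ be closed and push $A$. Put $F=\Phi_{s_{q_1}}(U,Y,W)$ and $H=\Phi_r(U,\mathbf z,\dots,\mathbf z)$. Closedness gives $H\wedge R[\mathbf z]\models A$. By (T2), there is a point $\pi$ that satisfies $M$ but not $H$.

For $S\subseteq E$, let $\theta_S$ substitute $\mathbf y$ for all blocks $\mathbf y_{l,1}$ and all $\mathbf w_e$ with $e\in S$, and $\mathbf z$ for every other block. We claim that

$$\pi\text{ satisfies }F\theta_S\quad\text{iff}\quad f(S)=1.\tag{4}$$

Name blocks by their positions at $q_1$. A walk through either half that respects the guards starts and ends with all bits $0$. As in Lemma 13, it marks no block $\mathbf y_{l,0}$, and it returns all blocks of $Y$ to their positions.

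- Let $f(S)=1$, and follow the first half with guess $S$. By closedness, its marks entail $F$. All marked blocks are mapped to $\mathbf y$, so $M\models F\theta_S$. Thus $\pi$ satisfies $F\theta_S$.
- Let $f(S)=0$, and follow the second half with guess $S$. By closedness, $F\wedge\bigwedge_lM[\mathbf y_{l,1}]$ entails $\Phi_r$ on the survivors. These are the $\mathbf y_{l,0}$, the $\mathbf w_e$ with $e\notin S$, and fresh blocks, all of which are mapped to $\mathbf z$. So $F\theta_S\wedge M\models H$, and $\pi$ falsifies $F\theta_S$.

This proves (4). For an atom $D$ of $F$, the truth of $D\theta_S$ at $\pi$ depends only on the flags whose blocks meet $D$. Their number is bounded by the arity of $D$. Replacing each atom by a circuit of constant size thus turns $F$ into a circuit for $f$ of size $O(|F|)$. This gives the conditional bound. For a strong trigger, (T2) and hence the whole argument apply in every extension.

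For a Horn logic, take the least model of $M$ as $\pi$. It falsifies every atom that contains a variable of $\mathbf z$. So the truth of $D\theta_S$ is either constantly false, or it is the conjunction of the flags whose blocks meet $D$. The circuit is then monotone, which gives the unconditional bound. ∎

## D Proofs for Section 6

**Proof of Theorem 16.** For the rules $\mathit{out}\leftarrow p(X)\wedge G$ and $p(X)\leftarrow\mathit{in}(X)$, the goal holds on all paths iff $G\models A$. So Theorem 8 gives membership in NL for local goals.

Otherwise, take a strong trigger and a propositional CNF with variables $v_1,\dots,v_n$. Obtain $G$ by replacing $v_l$ by $M[\mathbf z_l]$ and $\neg v_l$ by $R[\mathbf z_l]$. A disjunct that comes from a contradictory choice of literals entails $A$ by (T1). A disjunct that comes from a consistent choice can be mapped into $M\wedge R[\mathbf z]$ by a substitution that fixes $X$, so it does not entail $A$. Hence $G\models A$ iff the CNF is unsatisfiable.

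If $A$ is an atom or $\bot$, then CASF pushes $A$ on the above program iff $G\models A$, which gives hardness. If all these goals are local, then CASF makes polynomially many entailment tests, each for one of finitely many local goals up to renaming. ∎

**Proof of Proposition 17.** By safety of the axioms, an atom entailed by a conjunction uses only variables of that conjunction.

*If.* Let $\Phi_p$ be $\bot$ if $\mathsf{flt}_p\equiv\bot$, and otherwise the conjunction of all atoms entailed by $\mathsf{flt}_p$. It suffices to show that $\Phi$ is closed. Take a rule with head $h(\mathbf x)$, IDB body atom $b(\mathbf y)$ and a disjunct $C$ of its filter formula. We may assume $\mathsf{flt}_h\not\equiv\bot$. Since all conjunctions of atoms are satisfiable, also $\mathsf{flt}_b\not\equiv\bot$.

By assumption, $\Phi_b(\mathbf y)$ is equivalent to a conjunction of prime atoms $D$, and $\mathsf{flt}_h(\mathbf x)\wedge C\models D$ for each of them. If $C\not\models D$, then every disjunct of $\mathsf{flt}_h(\mathbf x)$ entails $D$ by primality. So $D$ is over $\mathbf x$ and is a conjunct of $\Phi_h(\mathbf x)$. In either case, $\Phi_h(\mathbf x)\wedge C\models D$.

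*Only if.* For an atom $D$, let $D^-$ be the conjunction of the atoms that follow from $D$ but do not entail it. Call $D$ *irreducible* if $D^-\not\models D$. By induction on the number of its atomic consequences, every atom is equivalent to a conjunction of irreducible atoms. It remains to show that these are prime if CASF is lossless.

Suppose that $D$ is irreducible and $C\models D$, but no conjunct of $C$ entails $D$. Choose a minimal $C'\subseteq C$ with $D^-\wedge C'\models D$. It contains some atom $B$. Put $R=D^-\wedge(C'\setminus\{B\})$, so $R\not\models D$. With $\mathbf v$ listing all variables involved, consider the rules

$$\mathit{out}\leftarrow q(\mathbf v)\wedge(B\vee D),\qquad q(\mathbf v)\leftarrow p(\mathbf v)\wedge R,\qquad p(\mathbf v)\leftarrow\mathit{in}(\mathbf v).$$

Here $\mathsf{flt}$ pushes $D$. Every atom that follows from both $B$ and $D$ belongs to $D^-$. So CASF obtains only a formula equivalent to $R$ for $p$, and is not lossless. ∎

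**Proof of Proposition 18.** The *pattern* of an atom is its class under permutations of the variables that fix $X$ pointwise. There are finitely many patterns. Let $N$ bound the predicate arities and the number of variables per axiom, and let $V$ consist of $X$ and $N$ further variables. For a set $\Pi$ of patterns, let $C_\Pi$ be the conjunction of all atoms over $V$ with a pattern in $\Pi$.

We claim that $C_\Pi\models A$ whenever some conjunction with patterns in $\Pi$ entails $A$. Apply the axioms in stages to the infinite set of all atoms with a pattern in $\Pi$. Every stage is invariant under permutations that fix $X$.

By induction on the stage, every derived atom over $V$ is derivable from $C_\Pi$. Indeed, the axiom instance that derives it has at most $N$ variables. A permutation that fixes $X$ and the variables of the head moves this instance into $V$, and its body atoms stay in the previous stage. Since $A$ is positive and over $X$, the claim follows.

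Whether $\bigwedge_iB_i^\circ$ entails $A$ depends only on the set of patterns of the $B_i$, because copies with the same pattern can be identified by a substitution. The same holds for $\bigwedge_i\hat B_i$, because $\hat B_i$ depends only on the pattern of $B_i$. It therefore suffices to check Definition 3 for the finitely many conjunctions $C_\Pi$. All required entailments and projections can be read off finite least models. ∎
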